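# How many frequencies does $H_\infty$-synthesis need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many frequency nodes are needed for a discretized $H_\infty$-program over the stabilizing controllers of order at most $r$ to reproduce the true optimal value within a tolerance $\vartheta$. The plant may be infinite-dimensional. We assume that its Youla data are Lipschitz, satisfy the usual rank conditions and continue analytically across the imaginary axis, and that there is a waterbed effect. For small $\vartheta$ and all sufficiently large $r$, the answer is $r^2/\vartheta$ up to constant factors. A grid fixed in advance attains this order, and no placement of the nodes improves it. With $o(r^2)$ nodes, resonances hidden between the nodes remove the waterbed effect altogether. We also show that a bilinear substitution turns performance on a sufficiently fine grid into performance at all frequencies, without raising the controller order or assuming a stability margin.

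**Keywords:** $H_\infty$-synthesis · frequency grid · infinite-dimensional system · performance certificate · waterbed effect

## 1 Introduction

Controllers for partial differential equations and delay systems can be designed directly from the frequency response. Apkarian, Noll and Ravanbod [1] replace the $H_\infty$-norm by a maximum over a finite grid and minimize it subject to closed-loop stability. They then check the result with a derivative bound for the computed closed loop, and refine the grid if the check fails.

This does not tell us how large the grid has to be. No derivative bound holds for all candidate controllers, because a stabilizing controller may put closed-loop poles arbitrarily near the imaginary axis, between two nodes. The optimizer may even profit from doing so, since the peaks which pay for good performance elsewhere are then invisible. We ask how much can be gained in this way.

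The answer is governed by the ratio $r^2/N$, where $r$ is the controller order and $N$ the number of nodes. For plants with Lipschitz Youla data and the usual rank conditions, we prove two bounds on a grid which is uniform on the Cayley circle:

- The discretized optimum lies at most $O(r^2/N)$ below the true optimum over controllers of all orders (Theorem 2).
- If $r^2/N$ is small, any stabilizing controller with bounded performance on the grid can be damped by an explicit formula. The order is unchanged, and the true norm exceeds the original discretized norm by at most $O(r/\sqrt N)$ (Theorem 1).

Suppose in addition that the data continue analytically across the axis. Suppose also that there is a waterbed effect, meaning that the true optimum exceeds the value obtained by optimizing each frequency separately. Then for large $r$ the first bound cannot be improved by any grid (Theorem 3), and the number of nodes needed for a small tolerance $\vartheta$ is of exact order $r^2/\vartheta$ (Corollary 1). If $N=o(r^2)$, the discretized program no longer sees the waterbed effect (Theorem 4).

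The closest earlier results are the certificates in [1, section 4.3] and [2, 3], whose grids depend on the controller being certified. In [11] the grid is taken large or drawn at random, while [14] builds enclosures of the inter-sample behavior into the synthesis constraints. Discretization rates in semi-infinite programming [15] need derivative bounds which are uniform in the decision variable. To our knowledge, neither a prior bound over all stabilizing controllers of a given order nor a lower bound over all grids was known.

The ratio $r^2/N$ also appears in the theorem of Coppersmith and Rivlin [5] on polynomials bounded at equispaced points of an interval. There, clustering the nodes reduces their number to $O(r)$, and $O(r)$ nodes also suffice for polynomials on the circle [7]. In our problem the poles are free to move to wherever the grid is sparse, so clustering does not help.

Section 2 states the hypotheses and prepares the tools. The upper bounds are obtained in section 3 and the lower bounds in section 4. Section 5 draws the consequences for the grid size and treats a system with dead time.

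## 2 Synthesis on a frequency grid

### 2.1 The two programs

Let $P$ be a plant with finitely many inputs and outputs, performance channel $w\to z$, and strictly proper control channel $G=P_{22}$. For $r\ge1$, let $\mathscr K_r$ be the class of proper real-rational controllers $u=Ky$ of McMillan degree at most $r$. We write $\|\cdot\|$ for the maximum singular value and $\deg$ for the McMillan degree. Given a grid $\Omega\subset[0,\infty]$ of $N\geq 1$ frequencies, the discretized program is

$$
\begin{array}{ll}
\text{minimize}&\|T_{wz}(K)\|_\Omega:=\displaystyle\max_{\omega\in\Omega}\|T_{wz}(K,j\omega)\|\\
\text{subject to}&K\in\mathscr K_r\text{ is stabilizing.}
\end{array}\tag{1}
$$

As in [1], only the objective is discretized, and the stability constraint is exact. We denote the infimum in (1) by $\gamma_r(\Omega)$. The infimum with the true norm $\|T_{wz}(K)\|_\infty$ as objective is $\gamma_r$, and $\gamma_\infty=\lim_{r\to\infty}\gamma_r$. Clearly $\gamma_r(\Omega)\le\gamma_r$.

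From now on $z=(1-s)/(1+s)$ denotes the Cayley variable. It identifies the right half-plane with the unit disk $\mathbb D$, and the extended imaginary axis with the circle $\mathbb T$. Normalized arc length on $\mathbb T$ is $dm$.

The *nodes* are the images of $\pm j\omega$, $\omega\in\Omega$. The *mesh* $h$ is the length of the longest arc between consecutive nodes. The *uniform grid*

$$
\Omega_N=\Big\{\tan\frac{(2i-1)\pi}{4N}:i=1,\dots,N\Big\}
$$

has mesh $h=\pi/N$.

### 2.2 Hypotheses

We call a matrix function *real* if $F(\bar z)=\overline{F(z)}$. Let $\mathcal A$ be the class of real matrix functions analytic in $\mathbb D$ and continuous on $\overline{\mathbb D}$. Let $\mathcal L\subset\mathcal A$ consist of those which are Lipschitz in $z$. In the half-plane this means $\|F'(s)\|=O(|1+s|^{-2})$.

We use the Youla parametrization [16, 17] in the following form. A doubly coprime factorization provides an invertible matrix $W$ whose first block row is $[\widetilde M,-\widetilde N]$, where $G=\widetilde M^{-1}\widetilde N$. For a right coprime factorization $K=XY^{-1}$ over $\mathcal A$, put

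$$
\begin{bmatrix}\Theta\\ \Xi\end{bmatrix}=W\begin{bmatrix}Y\\X\end{bmatrix}.
$$

Then $K$ is stabilizing if and only if $\det\Theta$ has no zero in $\overline{\mathbb D}$. In that case its Youla parameter is $Q=\Xi\Theta^{-1}$, and

$$
T_{wz}(K)=\mathcal T(Q):=T_1+T_2QT_3 .
$$

Our hypotheses are:

- $(H_1)$ The plant has such a parametrization with $W,W^{-1},T_1,T_2,T_3\in\mathcal L$.
- $(H_2)$ At every point of $\mathbb T$, $T_2$ is injective and $T_3$ is surjective.
- $(H_3)$ $W^{-1}$ continues analytically across $\mathbb T\setminus\{-1\}$, that is, across every finite point of the imaginary axis.

**Hypotheses $(H_1)$ and $(H_2)$ are assumed throughout.** We need $(H_3)$ only for the lower bounds. The letters $c,C$ denote positive constants which may change from line to line. They depend on the plant, and on other quantities only where this is stated. They never depend on $K$, $r$ or $\Omega$. For instance, $(H_2)$ gives

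$$
\|Q\|\le C\,(1+\|\mathcal T(Q)\|)\quad\text{at every point of }\mathbb T.\tag{2}
$$

**Remark 1.** For a stable plant $P\in\mathcal L$ we take $W=\begin{bmatrix}I&-G\\0&I\end{bmatrix}$ and $(T_1,T_2,T_3)=(P_{11},P_{12},P_{21})$. By Cauchy's estimate, $\mathcal L$ contains the transfer functions of exponentially stable analytic semigroups with bounded input and output operators. It also contains delayed stable rational functions of relative degree at least two. In both cases $(H_3)$ holds. If $G=G_u+G_s$ has a rational unstable part $G_u$, with matrix $W_u$, we take $W=W_u\begin{bmatrix}I&-G_s\\0&I\end{bmatrix}$.

**Remark 2.** By a *finite-dimensional* plant we mean one with a realization of finite order $n_P$, stabilizable from $u$ and detectable from $y$, for which we choose rational Youla data. Every level $\gamma>\gamma_\infty$ is then achieved by a controller of order at most $n_P$ [8]. Hence $\gamma_r=\gamma_\infty$ for $r\ge n_P$.

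**Definition 1.** For $z\in\mathbb T$, let $\mu(z)$ be the minimum of $\|T_1(z)+T_2(z)QT_3(z)\|$ over all complex matrices $Q$. We call $\gamma_{\rm pt}=\max_{\mathbb T}\mu$ the *pointwise optimum*. The plant has a *waterbed effect* if $\gamma_{\rm pt}<\gamma_\infty$. $\square$

### 2.3 Preparation

The first lemma lets us pass from an approximate factorization to a controller.

**Lemma 1.** *Let $Q,X,Y\in\mathcal A$ satisfy*

$$
\left\|W\begin{bmatrix}Y\\X\end{bmatrix}-\begin{bmatrix}I\\Q\end{bmatrix}\right\|_\infty\le\epsilon\le\frac12 .
$$

*Then $K=XY^{-1}$ is proper and stabilizing. Its Youla parameter $\widehat Q$ satisfies $\|\widehat Q-Q\|\le2\epsilon(1+\|Q\|)$ at every point.*

**Proof:** We have $\Theta=I+E_1$ and $\Xi=Q+E_2$ with $\|E_i\|_\infty\le\epsilon$. Thus $\Theta$ is invertible in $\mathcal A$, which also shows that $X,Y$ are coprime. Since $G$ is strictly proper, $\Theta=\widetilde MY$ at $s=\infty$, so $Y$ is invertible there. Finally, $\widehat Q-Q=(E_2-QE_1)(I+E_1)^{-1}$. $\square$

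A first consequence is

$$
\gamma_\infty=\inf\{\|\mathcal T(Q)\|_\infty:Q\in H^\infty\}.\tag{3}
$$

Indeed, replacing $Q$ by $\frac12\big(Q(z)+\overline{Q(\bar z)}\big)$ does not increase the norm. Replacing it next by $Q(\rho z)$ adds at most $o(1)$ as $\rho\uparrow1$. We then approximate $W^{-1}\begin{bmatrix}I\\Q\end{bmatrix}$ uniformly by real polynomials and apply Lemma 1.

At each frequency, the matrices $Q$ which meet a given performance level form a ball. We shall need its center.

**Lemma 2.** *The function $\mu$ is Lipschitz. For every compact interval in $(\gamma_{\rm pt},\infty)$ there are $c_0\in(0,1]$ and $L$ with the following property. For each $\gamma$ in the interval there is a real function $Q_c$ on $\mathbb T$, bounded by $L$ and $L$-Lipschitz, such that at every point of $\mathbb T$:*

*(a) $\|\mathcal T(Q_c)\|\le\gamma-c_0$.*

*(b) If $\|\mathcal T(Q)\|\le\gamma$ and $\lambda\in\mathbb C$, $|\lambda|\le1$, then $\|\mathcal T(Q_c+\lambda(Q-Q_c))\|\le\gamma$.*

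**Proof:** We use the results of Parrott [12] and Davis, Kahan and Weinberger [6] on a $2\times2$ block matrix $(Z_{ik})$ in which only $Z_{22}$ is free. Its smallest possible norm is the larger of the norms of its first block row and first block column. For $\gamma$ above this value, the completions of norm at most $\gamma$ are exactly

$$
Z_{22}=-Z_{21}(\gamma^2I-Z_{11}^*Z_{11})^{-1}Z_{11}^*Z_{12}+L_1UL_2,\qquad\|U\|\le1,
$$

where $L_1,L_2$ do not depend on $U$.

By $(H_1)$ and $(H_2)$, the pseudo-inverses $T_2^\dagger,T_3^\dagger$ are Lipschitz on $\mathbb T$. So are the orthogonal projections $\Pi_2=I-T_2T_2^\dagger$ and $\Pi_3=I-T_3^\dagger T_3$. Decompose $\mathcal T(Q)$ along these projections, with $Z_{11}=\Pi_2T_1\Pi_3$. Only $Z_{22}$ depends on $Q$, and it does so through an affine bijection.

Hence $\mu=\max\{\|\Pi_2T_1\|,\|T_1\Pi_3\|\}$, which is Lipschitz, and (b) holds with

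$$
Q_c=-T_2^\dagger\big[T_1+T_1(\gamma^2I-Z_{11}^*Z_{11})^{-1}Z_{11}^*T_1\big]T_3^\dagger .
$$

This function is real. Since $\|Z_{11}\|\le\gamma_{\rm pt}$, it is bounded and Lipschitz, uniformly for $\gamma$ in the interval.

The convex function $Q\mapsto\|\mathcal T(Q)\|$ takes values below $\gamma$. Its sublevel set at $\gamma$ therefore has nonempty interior, on which the function is less than $\gamma$. The center of symmetry $Q_c$ lies in this interior. Compactness in $(z,\gamma)$ now gives (a). $\square$

Since $\|T_{wz}(K)\|\ge\mu$ at each node, we obtain

$$
\gamma_r(\Omega)\ge\gamma_{\rm pt}-Ch.\tag{4}
$$

The center $Q_c$ is in general not analytic. To correct for this we use the Herglotz transform

$$
\mathcal H[F](z)=\int_{\mathbb T}\kappa(z,\zeta)F(\zeta)\,dm(\zeta),\qquad\kappa(z,\zeta)=\frac{\zeta+z}{\zeta-z}.
$$

For $z,\zeta\in\mathbb T$ put $D(z,\zeta)=\kappa(z,\zeta)\big(Q_c(z)-Q_c(\zeta)\big)$, with $D(z,z)=0$. Then $\|D\|\le2L$. For every bounded scalar function $\nu$ and almost every $z\in\mathbb T$,

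$$
\mathcal H[\nu](z)\,Q_c(z)-\mathcal H[\nu Q_c](z)=\int_{\mathbb T}D(z,\zeta)\nu(\zeta)\,dm(\zeta).\tag{5}
$$

This follows by taking radial limits, with dominated convergence justified by $|\kappa(\rho z,\zeta)|\le4/|z-\zeta|$.

We have $\mathcal H[1]=1$. By Parseval and Cauchy–Schwarz, the Taylor polynomial of degree $d$ of $\mathcal H[Q_c]$ approximates it uniformly within $CL/\sqrt d$. In particular $\mathcal H[Q_c]\in\mathcal A$, and for $\nu=1$ formula (5) holds at every point of $\mathbb T$.

## 3 Prior performance certificate

### 3.1 Excess between the nodes

No grid controls the height of closed-loop peaks. For a finite-dimensional plant, add $\epsilon s/(s^2+\epsilon^2s+\omega_0^2)$ to one entry of $Q$, where $\omega_0\in(0,\infty)\setminus\Omega$. As $\epsilon\to0$, the controller order stays bounded and the change at the nodes tends to zero, but the true norm tends to infinity.

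The grid does control the logarithmic area of the peaks. This is our central estimate.

**Lemma 3.** *Fix $\bar\gamma\ge1$. There are $c,C>0$, depending on the plant and on $\bar\gamma$, such that the following holds whenever $rh\le c$. Let $K\in\mathscr K_r$ be stabilizing, put $T=T_{wz}(K)$, and suppose $\|T\|_\Omega\le\bar\gamma$. Then the excess $g=(\|T\|-\|T\|_\Omega)_+$ satisfies*

$$
\int_{\mathbb T}\log(1+g)\,dm\le Cr^2h.\tag{6}
$$

**Proof:** Derivatives and integrals are taken with respect to $\theta$, where $z=e^{j\theta}$.

1) We first bound the length of the Nyquist curve. Choose a normalized right coprime factorization $\Gamma=\begin{bmatrix}Y\\X\end{bmatrix}$ of $K$. Then $\Gamma^*\Gamma=I$ on $\mathbb T$ and $\deg\Gamma\le r$ [17].

Spijker's lemma [13] states that a scalar rational function of degree at most $r$, bounded by 1 on $\mathbb T$, maps $\mathbb T$ to a curve of length at most $2\pi r$. Applying it to each entry gives $\int\|\Gamma'\|\le Cr$.

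Let $q$ be $\det\Theta$ multiplied by a positive constant, depending only on $W$, which makes $|q|\le1$. By $(H_1)$,

$$
\int|q'|\le Cr.
$$

On $\mathbb T$ we have $\|\Theta^{-1}\|=\|\Gamma\Theta^{-1}\|$, and $\Gamma\Theta^{-1}=W^{-1}\begin{bmatrix}I\\Q\end{bmatrix}$. By (2), $\|\Theta^{-1}\|\le C$ at the nodes. Hence $|q|\ge\eta$ at the nodes, for a constant $\eta\in(0,1]$. Cramer's rule gives $\|\Theta^{-1}\|+\|T\|\le C/|q|$ on all of $\mathbb T$.

2) Divide $\mathbb T$ into closed arcs of equal length $\ell\in[h,2h]$. Each contains a node. Call an arc *bad* if the integral of $|q'|$ over it exceeds $\eta/2$. There are $b\le Cr$ bad arcs. Let $B$ be their union.

On any other arc $I$ we have $|q|\ge\eta/2$, and hence $\|T'\|\le C(1+\|\Gamma'\|)$. As $I$ contains a node, $g\le\int_I\|T'\|$ on $I$. Summing over these arcs gives

$$
\int_{\mathbb T\setminus B}g\le Cr\ell.
$$

Put $v=-\log|q|\ge0$. On $B$ we have $\log(1+g)\le C+v$, and $B$ has length at most $Crh$. It therefore remains to prove

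$$
\int_Bv\le Cr^2h,\tag{7}
$$

and we may assume $b\ge1$.

3) We construct a test function. Fix a smooth $\beta\ge0$ supported in $[-1,1]$ whose integer translates sum to 1. Let $\chi$ be the sum of the bumps $\beta((\theta-\theta_i)/\ell)$, where $\theta_i$ runs through the distinct endpoints of bad arcs. Then $0\le\chi\le1$, and $\chi=1$ on $B$. The support of $\chi$ has length $\tau\le3b\ell\le Crh$. We choose $c$ so that $\tau\le\pi$.

Let $\Lambda$ be the operator which multiplies the $n$th Fourier coefficient by $|n|$:

$$
\Lambda\chi(\theta)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{2\chi(\theta)-\chi(\theta+t)-\chi(\theta-t)}{4\sin^2(t/2)}\,dt .
$$

For a single bump, the numerator has $L^1(d\theta)$-norm at most $C\min\{t^2/\ell,\ell\}$. Each bump therefore contributes a bounded amount to $\int|\Lambda\chi|$, so

$$
\int|\Lambda\chi|\le Cb\le Cr.\tag{8}
$$

For $\theta\in B$ we have $\chi(\theta)=1$, while $\chi$ vanishes outside a set of length $\tau$. Consequently

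$$
\Lambda\chi(\theta)\ge\frac1\pi\int_{-\pi}^{\pi}\frac{1-\chi(\theta+t)}{t^2}\,dt\ge\frac2\pi\int_{\tau/2}^\pi\frac{dt}{t^2}\ge\frac2{\pi\tau}.\tag{9}
$$

4) We now use stability. Since $q$ has no zero in $\overline{\mathbb D}$, it has an analytic logarithm, with Lipschitz boundary values $-v+j\alpha$. Comparing Fourier coefficients gives $\alpha'=-\Lambda v$. As $\alpha$ is periodic, $\int\alpha'=0$. Hence

$$
\int v\,\Lambda\chi=-\int\chi\alpha'=\int(1-\chi)\alpha'\le\frac2\eta\int|q'|\le Cr.
$$

Here we used $|\alpha'|\le|q'|/|q|$ and the fact that $1-\chi$ vanishes on $B$.

Outside $B$ we have $0\le v\le\log(2/\eta)$. Together with (8) and (9), this gives

$$
\frac2{\pi\tau}\int_Bv\le\int_Bv\,\Lambda\chi\le Cr+\log(2/\eta)\int|\Lambda\chi|\le Cr.
$$

Since $\tau\le Crh$, estimate (7) follows. $\square$

**Remark 3.** Curve length is also used in [1, Lemma 5], where it is estimated between two nodes from a derivative bound for one given controller. Here we use only the total length, which is known in advance.

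### 3.2 Damping the controller

Peaks of small logarithmic area are barely felt at a short distance from the axis. We therefore introduce, for $0<\sigma<1$, the *damped controller*

$$
K_\sigma(s)=K\Big(\frac{s+\sigma}{1+\sigma s}\Big).\tag{10}
$$

Bilinear pole shifting is a familiar design device [4]. Applied to the controller alone, it gives the following certificate.

**Theorem 1.** *Fix $\bar\gamma\ge1$. There are $c,C>0$, depending on the plant and on $\bar\gamma$, such that the following holds whenever $r^2h\le c$. Let $K\in\mathscr K_r$ be stabilizing with $\|T_{wz}(K)\|_\Omega\le\bar\gamma$, and put $\sigma=r\sqrt h$. Then $K_\sigma$ belongs to $\mathscr K_r$, is stabilizing, and satisfies*

$$
\|T_{wz}(K_\sigma)\|_\infty\le\|T_{wz}(K)\|_\Omega+Cr\sqrt h .
$$

*In particular, if $\gamma_r<\bar\gamma$, then $0\le\gamma_r-\gamma_r(\Omega)\le Cr\sqrt h$.*

**Proof:** In the disk, (10) is the substitution $z\mapsto\rho z$ with $\rho=(1-\sigma)/(1+\sigma)$. It preserves the McMillan degree. We write $F^\rho(z)=F(\rho z)$.

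Put $T=T_{wz}(K)$ and $\gamma=\|T\|_\Omega$, and consider on $\overline{\mathbb D}$ the function

$$
u=\log\Big(1+\frac{(\|T\|-\gamma)_+}{\bar\gamma}\Big)=\log^+\frac{\|T\|+\bar\gamma-\gamma}{\bar\gamma}.
$$

It is a convex nondecreasing function of $\log\|T\|$, hence subharmonic. The Poisson kernel at radius $\rho$ is at most $(1+\rho)/(1-\rho)=1/\sigma$. Lemma 3 therefore gives

$$
u^\rho\le\frac{Cr^2h}{\sigma}=C\sigma .
$$

For small $c$ this implies $\|T^\rho\|_\infty\le\gamma+C\sigma$. By (2), $\log\|Q\|\le C+u$ on $\mathbb T$, so the same Poisson estimate gives $\|Q^\rho\|_\infty\le C$.

The column $(W^\rho)^{-1}\begin{bmatrix}I\\Q^\rho\end{bmatrix}$ is a right factorization of $K_\sigma$. By $(H_1)$, $\|W-W^\rho\|_\infty\le C\sigma$, so Lemma 1 applies with $\epsilon=C\sigma$. Thus $K_\sigma$ is proper and stabilizing, and its Youla parameter is within $C\sigma$ of $Q^\rho$. Since also $\|T_i-T_i^\rho\|_\infty\le C\sigma$, we obtain $\|T_{wz}(K_\sigma)-T^\rho\|_\infty\le C\sigma$. $\square$

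**Remark 4.** Theorem 1 does not require $K$ to be optimal, so it applies to any stabilizing iterate of the trust-region method in [1]. For a small tolerance $\vartheta$, one fixes $\Omega_N$ with $N\ge Cr^2/\vartheta^2$, optimizes, and applies (10) once. The true norm of the initial closed loop, or 1 if that is larger, may serve as $\bar\gamma$. Damping preserves zero patterns of $K$, and hence decentralized structures. It does not preserve integrators.

### 3.3 Error in the optimal value

If the corrected controller may have any order, the square root can be removed. We cut off the peaks with an outer function, a standard tool in $H^\infty$ theory [9], and contract toward the center $Q_c$.

**Theorem 2.** *There is a constant $C$, depending only on the plant, such that for every $r\ge1$ and every grid of mesh $h$,*

$$
\gamma_r(\Omega)\ge\gamma_\infty-Cr^2h .
$$

**Proof:** If $\gamma_\infty=\gamma_{\rm pt}$, this follows from (4). Otherwise put $\gamma_-=\frac12(\gamma_{\rm pt}+\gamma_\infty)$. By enlarging $C$ we may assume that $r^2h$ is as small as we wish.

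It suffices to consider a stabilizing $K\in\mathscr K_r$ whose closed loop $T=\mathcal T(Q)$ has $\|T\|_\Omega\le\gamma_\infty$. Put $\gamma=\max\{\|T\|_\Omega,\gamma_-\}$ and $g=(\|T\|-\gamma)_+$. Take $Q_c$ from Lemma 2 for the interval $[\gamma_-,\gamma_\infty]$.

Let $\psi$ be the outer function with $\psi(0)>0$ and $|\psi|=c_0/(c_0+g)$ on $\mathbb T$. By convexity and Lemma 2(a),

$$
\big\|\mathcal T\big(Q_c+|\psi|(Q-Q_c)\big)\big\|\le(1-|\psi|)(\gamma-c_0)+|\psi|(\gamma+g)=\gamma .
$$

Lemma 2(b) allows us to restore the phase of $\psi$, so that almost everywhere

$$
\big\|\mathcal T\big(\psi Q+(1-\psi)Q_c\big)\big\|\le\gamma.\tag{11}
$$

Put $\nu=\operatorname{Re}(1-\psi)\ge0$. Then $\mathcal H[\nu]=1-\psi$. Using $\log(1+g/c_0)\le c_0^{-1}\log(1+g)$ and Lemma 3, we get

$$
\int\nu\,dm=1-\psi(0)\le-\log\psi(0)=\int\log(1+g/c_0)\,dm\le Cr^2h .
$$

Now consider $\widehat Q=\psi Q+\mathcal H[\nu Q_c]\in H^2$. By (5), its boundary values differ from $\psi Q+(1-\psi)Q_c$ by at most $2L\int\nu\,dm$. They are therefore bounded, so $\widehat Q\in H^\infty$. From (3) and (11),

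$$
\gamma_\infty\le\|\mathcal T(\widehat Q)\|_\infty\le\gamma+Cr^2h .
$$

For small $r^2h$ this excludes $\gamma=\gamma_-$. Hence $\gamma=\|T\|_\Omega$, and the claim follows. $\square$

## 4 Hidden resonances

We now show that the loss allowed by Theorem 2 actually occurs. Every grid has an arc of length about $k/N$ which contains at most $k$ nodes. With $O(k)$ states we can put zeros on those nodes and hide a peak of height exponential in $k$ on the arc. Its logarithmic area is then of order $k^2/N$. Placing zeros on nodes is the device used for polynomials in [5].

### 4.1 Construction

For $\zeta\in\mathbb T$ and $0<\delta<1$, let $I(\zeta,\delta)=\{\zeta e^{j\theta}:|\theta|<2\arctan\delta\}$. This arc has length at most $4\delta$.

**Lemma 4.** *Suppose $I(\zeta,\delta)$ contains at most $k$ nodes, where $k\ge1$, and put $t=k\delta/2$. There is a scalar rational function $\varphi$ of degree at most $4k$, without poles in $\overline{\mathbb D}$, such that:*

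*(a) $|\varphi|\le1$ at all nodes and on $\mathbb T\setminus I(\zeta,\delta)$, and $|\varphi|\le8^{4k}$ on $\mathbb T$.*

*(b) At every node $z\ne\zeta$, with $\kappa=\kappa(z,\zeta)$,*

$$
|\varphi(z)-1-t\kappa|\le C\,t|\kappa|\min\{1,t|\kappa|\}.
$$

*(c) If $\delta\le\delta_0$, then $|\varphi(0)|\ge e^{t/2}$.*

*The constants $C$ and $\delta_0>0$ are absolute.*

**Proof:** The variable $x=1/(\delta\kappa(z,\zeta))$ maps $\mathbb D$ onto the right half-plane, and $I(\zeta,\delta)$ onto the segment $(-j,j)$. Let $j\xi_1,\dots,j\xi_k$ be the images of the nodes in this arc, where the list is completed by zeros if necessary. Put

$$
\varphi=\prod_{i=1}^k\frac{(x^2+\xi_i^2)(x^2+x+1)}{(x+\frac18)^4}.
$$

The only pole lies in the left half-plane. At $x=jy$, the $i$th factor has modulus

$$
\frac{|y^2-\xi_i^2|\sqrt{y^4-y^2+1}}{(y^2+\frac1{64})^2}.
$$

This is at most 1 for $|y|\ge1$, and at most $8^4$ for $|y|\le1$. As $\varphi$ vanishes at the nodes in the arc, (a) follows.

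For $|x|\ge2$, each factor equals $\exp\big(\frac1{2x}+O(|x|^{-2})\big)$, uniformly in $\xi_i$. Hence

$$
\varphi=\exp\big(t\kappa+O(t\delta|\kappa|^2)\big)\qquad\text{if }\delta|\kappa|\le\tfrac12 .
$$

At $z=0$ we have $\kappa=1$, which gives (c). Since $\delta\le2t$, the same expansion gives (b) when $t|\kappa|\le\frac14$. When $t|\kappa|>\frac14$, (b) follows from $|\varphi(z)|\le1$. $\square$

For an infinite-dimensional plant, a rational Youla parameter does not give a rational controller. We must approximate, and stability has to survive the exponentially high peaks. This is where $(H_3)$ enters.

**Lemma 5.** *Assume $(H_3)$. Fix a closed arc $\Sigma\subset\mathbb T\setminus\{-1\}$ and $a\ge1$. There is a constant $C$, and for each $\epsilon>0$ a number $n_\epsilon$, both independent of the grid and of $k\ge1$, with the following property. Let $Q\in\mathcal A$ be rational, with $\|Q\|\le a$ at the nodes and on $\mathbb T\setminus\Sigma$, and $\|Q\|\le e^{ak}$ on $\Sigma$. Then there is a stabilizing rational controller $K$ with*

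$$
\deg K\le C(k+\deg Q)+n_\epsilon,\qquad\|T_{wz}(K)\|_\Omega\le\|\mathcal T(Q)\|_\Omega+\epsilon .
$$

*Here $C$ depends on the plant, $\Sigma$ and $a$, but not on $\epsilon$.*

**Proof:** We approximate $F=W^{-1}$ by Euler summation [10]. Let $S_i$ be its Taylor polynomials, and put $F_n=2^{-n}\sum_{i=0}^n\binom niS_i$. Since $F$ is Lipschitz, $S_i\to F$ uniformly on $\overline{\mathbb D}$. Hence $F_n\to F$ uniformly as well.

Push $\mathbb T$ outward along an arc slightly longer than $\Sigma$, staying in the domain of analyticity of $F$. Call the resulting contour $\mathcal C$. For $z\in\Sigma$, Cauchy's formula gives

$$
F(z)-F_n(z)=\frac1{2\pi j}\oint_{\mathcal C}\frac{F(w)}{w-z}\,\frac zw\Big(\frac{1+z/w}2\Big)^n dw .
$$

Here $|z/w|\le1$ and $z/w\ne1$. By compactness, $\|F-F_n\|\le Ce^{-cn}$ on $\Sigma$.

Put $\begin{bmatrix}Y\\X\end{bmatrix}=F_n\begin{bmatrix}I\\Q\end{bmatrix}$. Treating $\mathbb T\setminus\Sigma$ and $\Sigma$ separately, we find

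$$
\left\|W\begin{bmatrix}Y\\X\end{bmatrix}-\begin{bmatrix}I\\Q\end{bmatrix}\right\|_\infty\le C\|F-F_n\|_\infty+Ce^{ak-cn}.
$$

Take $n=\lceil ak/c\rceil+n'$. The right-hand side tends to zero as $n'\to\infty$, uniformly in $k$. Since $\|Q\|\le a$ at the nodes, Lemma 1 gives stability and the performance estimate for some $n'=n'(\epsilon)$. Finally,

$$
\deg(XY^{-1})\le\deg X+\deg Y\le C(n+\deg Q).\qquad\square
$$

### 4.2 Gain on an arbitrary grid

**Theorem 3.** *Assume $(H_3)$ and $\gamma_{\rm pt}<\gamma_\infty$. There is $c>0$, depending only on the plant, with the following property. For every $\epsilon>0$ there is $r_0$ such that for all $r\ge r_0$ and every grid of $N$ frequencies,*

$$
\gamma_r(\Omega)\le\gamma_\infty+\epsilon-c\min\{1,r^2/N\}.
$$

*For a finite-dimensional plant this also holds with $\epsilon=0$.*

**Proof:** Assume $\epsilon\le1$ and put $\gamma=\gamma_\infty+\epsilon/2$. Take $Q_c$ from Lemma 2 for the interval $[\gamma_\infty,\gamma_\infty+1]$. Choose a rational $Q\in\mathcal A$ with $\|\mathcal T(Q)\|_\infty\le\gamma$. Its degree may depend on $\epsilon$, but $\|Q\|_\infty\le C$ by (2).

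1) We place resonances around the circle. Let $k\ge1$, and let $J\ge2$ be an integer to be fixed below. Put

$$
M=\lceil N/k\rceil+Jk,\qquad\delta=\frac1{4JM},\qquad t=\frac{k\delta}2=\frac k{8JM}\le\frac1{J^2}.
$$

Divide the upper half circle into $J$ equal arcs. The middle third of each contains $M$ disjoint arcs of the form $I(\zeta,\delta)$. One of these contains at most $N/M\le k$ nodes.

Let $\zeta_1,\dots,\zeta_J$ be the centers of the arcs so selected, and let $\varphi_i$ be the corresponding functions from Lemma 4. Add their reflections $\zeta_{J+i}=\bar\zeta_i$ and $\varphi_{J+i}(z)=\overline{\varphi_i(\bar z)}$. These satisfy the same estimates, because the nodes are symmetric. Define

$$
Q_1=\frac1{2J}\sum_{i=1}^{2J}\big[\varphi_iQ+(1-\varphi_i)Q_c(\zeta_i)\big].
$$

This is a rational function in $\mathcal A$.

2) We evaluate $Q_1$ at a node $z$. Put

$$
R=Q_c(z)+\Big(\frac1{2J}\sum_i\varphi_i(z)\Big)\big(Q(z)-Q_c(z)\big).
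$$

By Lemma 4(a) and Lemma 2(b), $\|\mathcal T(R)\|\le\gamma$ at $z$. Moreover,

$$
Q_1(z)-R=\frac1{2J}\sum_i(\varphi_i(z)-1)\big(Q_c(z)-Q_c(\zeta_i)\big).
$$

By Lemma 4(b), the $i$th summand differs from $tD(z,\zeta_i)$ by at most $Ct\min\{1,t/|z-\zeta_i|\}$. All but at most three of the $\zeta_i$ satisfy $|z-\zeta_i|\ge2/J$. The average of these errors is therefore at most $Ct(1/J+tJ)\le Ct/J$.

Next, $\frac1{2J}\sum_iD(z,\zeta_i)$ is a Riemann sum for $\int D(z,\zeta)\,dm(\zeta)$. We have

$$
\|D\|\le2L,\qquad\|D(z,\zeta)-D(z,\zeta')\|\le4L\frac{|\zeta-\zeta'|}{|z-\zeta'|}.
$$

Hence $D(z,\cdot)$ oscillates by at most $C/i$ on the $i$th arc counted from $z$ in the shorter direction. The error of the Riemann sum is thus at most $C(\log J)/J$. Using (5) with $\nu=1$, we obtain

$$
\big\|Q_1(z)+t\mathcal H[Q_c](z)-R-tQ_c(z)\big\|\le Ct\,\frac{\log J}J,\tag{12}
$$

where $C$ is independent of $J$, $k$ and $\epsilon$.

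3) Let $H$ be the Taylor polynomial of degree $d$ of $\mathcal H[Q_c]$. By (12) and the estimate following (5), we can fix $J$ and $d$, depending only on the plant, so that at every node

$$
Q_1+tH=R+tQ_c+\Delta,\qquad\|T_2\Delta T_3\|\le c_0t/2 .
$$

Put $\widehat Q=(Q_1+tH)/(1+t)$. Since $\mathcal T$ is affine, Lemma 2(a) gives

$$
\|\mathcal T(\widehat Q)\|_\Omega\le\frac{\gamma+t(\gamma-c_0)+c_0t/2}{1+t}\le\gamma-\frac{c_0t}4\le\gamma-c\min\{1,k^2/N\}.\tag{13}
$$

The last inequality uses the definition of $M$ and the fact that $J$ is now fixed.

4) It remains to pass to a controller. All selected arcs lie in $\Sigma=\{|\arg z|\le\pi-\pi/(3J)\}$. By Lemma 4(a), $\widehat Q$ satisfies the hypotheses of Lemma 5, with $a$ independent of $\epsilon$. Also $\deg\widehat Q\le C(k+\deg Q)$.

Lemma 5 with tolerance $\epsilon/2$ gives a stabilizing controller of order at most $C_1k+r_1$, where only $r_1$ depends on $\epsilon$. For $r\ge2r_1+2C_1$ we take $k=\lfloor r/(2C_1)\rfloor\ge r/(4C_1)$. The order is then at most $r$, and (13) gives the claim.

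For a finite-dimensional plant, Remark 2 lets us choose $Q$ with degree bounded independently of $\epsilon$. The exact factorization $W^{-1}\begin{bmatrix}I\\\widehat Q\end{bmatrix}$ is rational, so Lemma 5 is not needed. Hence $r_1$ is independent of $\epsilon$, and we may let $\epsilon\to0$. $\square$

### 4.3 Loss of the waterbed effect

When $r^2/N$ is large, program (1) does as well as if the controller could be chosen separately at each frequency.

**Theorem 4.** *Assume $(H_3)$. For every $\vartheta>0$ there is $C_\vartheta$ such that, for every grid of $N$ frequencies and all $r\ge C_\vartheta\sqrt N$,*

$$
\gamma_r(\Omega)\le\gamma_{\rm pt}+\vartheta .
$$

**Proof:** Constants may now depend on $\vartheta$. Take the center $Q_c$ at level $\gamma_{\rm pt}+\vartheta/4$. A suitable Fejér mean of it is a real trigonometric polynomial $Q_*$, of some degree $d$, with $\|\mathcal T(Q_*)\|\le\gamma_{\rm pt}+\vartheta/2$ on $\mathbb T$. Its only possible pole in $\mathbb D$ is at $0$. We shall remove this pole while hardly changing the values at the nodes.

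For $b\ge1$, put

$$
k=\lceil b\sqrt N\rceil,\qquad M=\lceil N/k\rceil+\lceil1/\delta_0\rceil,\qquad\delta=\frac1{4M}.
$$

Since $N/k\le k/b^2$ and $k\ge b$, we have $t=k\delta/2\ge cb$ with an absolute constant $c$.

The arc $0<\arg z<\pi/2$ contains $M$ disjoint arcs $I(\zeta,\delta)$, one of which contains at most $k$ nodes. With $\varphi$ from Lemma 4, put

$$
\Phi(z)=\frac{\varphi(z)\overline{\varphi(\bar z)}}{|\varphi(0)|^2},\qquad Q=(1-\Phi)^dQ_* .
$$

Since $\Phi(0)=1$, the pole at $0$ cancels. Thus $Q\in\mathcal A$ is rational, and $\deg Q\le Ck$.

By Lemma 4, $|\Phi|\le e^{-cb}$ at the nodes and on the left half circle, and $|\Phi|\le8^{8k}$ on $\mathbb T$. We can therefore fix $b$, independently of the grid, so that $\|\mathcal T(Q)\|_\Omega\le\gamma_{\rm pt}+3\vartheta/4$.

Now apply Lemma 5 with $\epsilon=\vartheta/4$, taking for $\Sigma$ the closed right half circle. We obtain a stabilizing controller with the required performance and of order at most $Ck\le C_\vartheta\sqrt N$. $\square$

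## 5 Applications

### 5.1 Size of the grid

Let $N(r,\vartheta)$ be the smallest size of a grid $\Omega$ with $\gamma_r-\gamma_r(\Omega)\le\vartheta$. The grid may be chosen with full knowledge of the plant.

**Corollary 1.** *Assume $(H_1)$–$(H_3)$ and $\gamma_{\rm pt}<\gamma_\infty$. There are $c,C,\vartheta_0>0$, depending only on the plant, such that for $0<\vartheta\le\vartheta_0$ and all $r\ge r_0(\vartheta)$,*

$$
c\,\frac{r^2}{\vartheta}\le N(r,\vartheta)\le C\,\frac{r^2}{\vartheta}.
$$

*The upper bound is attained by a uniform grid. For a finite-dimensional plant, $r_0$ does not depend on $\vartheta$.*

**Proof:** For large $r$ we have $\gamma_r\le\gamma_\infty+\vartheta/2$. Theorem 2 with $h=\pi/N$ then gives the upper bound.

Conversely, suppose $\gamma_r-\gamma_r(\Omega)\le\vartheta$. Since $\gamma_r\ge\gamma_\infty$, Theorem 3 with $\epsilon=\vartheta$ gives $c\min\{1,r^2/N\}\le2\vartheta$. For $\vartheta<c/2$ this means $N\ge cr^2/(2\vartheta)$.

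In the finite-dimensional case we use Remark 2 and Theorem 3 with $\epsilon=0$. $\square$

**Corollary 2.** *Under the same hypotheses, let $r$ and $N$ both tend to infinity. Then $\gamma_r(\Omega_N)\to\gamma_\infty$ if and only if $r^2/N\to0$. If $r^2/N\to\infty$, then $\gamma_r(\Omega_N)\to\gamma_{\rm pt}$.*

**Proof:** Sufficiency follows from Theorem 2 and $\gamma_r(\Omega_N)\le\gamma_r\to\gamma_\infty$. Necessity follows from Theorem 3. The last statement follows from Theorem 4 and (4). $\square$

**Remark 5.** The lower bound also applies to adaptively refined grids. Suppose the procedure of [1], run over $\mathscr K_r$, stops with a controller that is within $\vartheta$ of the global optimum of (1) and passes the posterior test with tolerance $\vartheta$. Then $\gamma_r\le\gamma_r(\Omega)+2\vartheta$, so the final grid has at least $N(r,2\vartheta)$ frequencies. A controller which is only locally optimal may be certified on a smaller grid.

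### 5.2 A system with dead time

Consider $G(s)=e^{-s}/(s+1)^2$ with the mixed-sensitivity channel

$$
T_{wz}(K)=\begin{bmatrix}W_eS\\10^{-3}KS\end{bmatrix},\qquad S=(1-GK)^{-1},\qquad W_e(s)=\frac1{s+1}.
$$

Hypotheses $(H_1)$ and $(H_3)$ hold by Remark 1. The weight on the control gives $(H_2)$. Since $|W_eG|=|W_e|^3$ on the axis,

$$
\mu=\frac{10^{-3}|W_e|}{\sqrt{10^{-6}+|W_e|^6}}\le\min\big\{|W_e|,\,10^{-3}|W_e|^{-2}\big\}\le0.1 .
$$

On the other hand, apply the input $w=\mathbf 1_{[0,1]}$, which has unit energy. Because of the delay, the first regulated output equals $1-e^{-t}$ on $[0,1]$ for every controller. Therefore

$$
\gamma_\infty\ge\int_0^1(1-e^{-t})\,dt=\frac1e>0.36 .
$$

By Theorem 4, every grid of $N$ frequencies admits a stabilizing controller of order $O(\sqrt N)$ whose discretized norm is at most $0.11$. Yet no controller of any order has a true norm below $0.36$.

## 6 Conclusion

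For plants satisfying $(H_1)$–$(H_3)$ with a waterbed effect, and for large controller order $r$, the discretized $H_\infty$-program needs on the order of $r^2/\vartheta$ frequencies to be accurate within a small tolerance $\vartheta$. The upper bound comes from stability and the length of the Nyquist curve. The lower bound comes from resonances that vanish at the nearby nodes. Under $(H_1)$ and $(H_2)$ alone, one damping step gives a prior certificate at unchanged controller order.

We have not computed the constants. We also do not know whether the error $r\sqrt h$ in Theorem 1 can be improved to $r^2h$ by another correction which preserves the order.

## References

[1] P. Apkarian, D. Noll, L. Ravanbod. Non-smooth optimization for robust control of infinite-dimensional systems. arXiv:1804.11320, 2018.

[2] P. Apkarian, D. Noll. Structured $H_\infty$-control of infinite dimensional systems. arXiv:1707.02052, 2017.

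[3] P. Apkarian, D. Noll. Boundary control of partial differential equations using frequency domain optimization techniques. arXiv:1905.06786, 2019.

[4] R. Y. Chiang, M. G. Safonov. $H_\infty$ synthesis using a bilinear pole shifting transform. *J. Guidance Control Dynam.* 15, 1992.

[5] D. Coppersmith, T. J. Rivlin. The growth of polynomials bounded at equally spaced points. *SIAM J. Math. Anal.* 23, 1992.

[6] C. Davis, W. M. Kahan, H. F. Weinberger. Norm-preserving dilations and their applications to optimal error bounds. *SIAM J. Numer. Anal.* 19, 1982.

[7] V. N. Dubinin. Lower bound for the discrete norm of a polynomial on the circle. *Math. Notes* 90, 2011.

[8] P. Gahinet, P. Apkarian. A linear matrix inequality approach to $H_\infty$ control. *Int. J. Robust Nonlinear Control* 4, 1994.

[9] J. B. Garnett. *Bounded Analytic Functions.* Academic Press, 1981.

[10] G. H. Hardy. *Divergent Series.* Oxford University Press, 1949.

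[11] A. Karimi, C. Kammer. A data-driven approach to robust control of multivariable systems by convex optimization. arXiv:1610.08776, 2016.

[12] S. Parrott. On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem. *J. Funct. Anal.* 30, 1978.

[13] M. N. Spijker. On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem. *BIT* 31, 1991.

[14] L. M. Spin, W. P. M. H. Heemels, N. van de Wouw, R. Tóth. Robust data-driven controller synthesis from sampled and uncertain frequency response estimates using integral quadratic constraints. arXiv:2610.20248, 2026.

[15] G. Still. Discretization in semi-infinite programming: the rate of convergence. *Math. Program.* 91, 2001.

[16] M. Vidyasagar. *Control System Synthesis: A Factorization Approach.* MIT Press, 1985.

[17] K. Zhou, J. C. Doyle, K. Glover. *Robust and Optimal Control.* Prentice Hall, 1996.
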